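# Universal Optimal Weights for Local Polynomial Regression under Fractional Noise, and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the errors are independent, one weight function is optimal for local polynomial fitting whatever the degree $p$ and the derivative $\nu$. We ask which stationary errors admit such a universal optimal weighting scheme. The design is equispaced, and the criterion is variance plus squared leading bias, either at the centre of the design (symmetric weights, $p-\nu$ odd) or at an end point. For fractionally differenced noise, with spectral density proportional to $|\sin(\theta/2)|^{2s}$ and $-1/2<s\le 1$, we find the optimal non-negative weights exactly for every sample size. They form an explicit one-parameter family, the same for all $p$ and $\nu$. Conversely, suppose that the errors have a spectral density and that, for every sample size, some strictly positive weight vector is optimal at the end point for both the local constant and the local linear fit. Then the errors are fractionally differenced noise of some order $s>-1/2$. For $-1/2<s\le1$, an asymptotically optimal weight function of compact support is $(1-u^2)_+^{1+s}$ in the interior and $u_+^s(1-u)_+^{1+s}$ at the boundary, again for all $p$ and $\nu$.

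**Key words.** Fractional differencing, local polynomials, long memory, optimal kernels, sign changes, universal optimal weighting scheme.

**Abbreviated title.** Universal weights under fractional noise.

**AMS subject classification.** Primary 62G08. Secondary 62M10.

## 1 Introduction

A local polynomial fit requires a degree $p$, a bandwidth and a non-negative weight function. One would expect the best weight function to change with $p$, and with the order $\nu$ of the derivative being estimated. Fan, Gasser, Gijbels, Brockmann and Engel (1997) showed that for independent errors it does not: at interior points the Epanechnikov weight is always optimal. They called this a *universal optimal weighting scheme*, and observed that the uniform weight is likewise universal for minimum variance. Their proof uses the optimal kernels of Gasser, Müller and Mammitzsch (1985) and Granovsky and Müller (1991). At an end point the triangular weight plays the same role (Cheng, Fan and Marron (1997); see also Sidorenko and Riedel (1993)).

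What is responsible for this coincidence? To examine the role of independence we take the equispaced fixed design model

$$Y_x=m(x)+\varepsilon_x, \tag{1.1}$$

with unit spacing and stationary errors of mean zero and autocovariance $\gamma$. We call the errors *fractional noise of order* $s>-1/2$ if, up to a positive factor,

$$\gamma(j)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ij\theta}\omega(\theta)^{2s}\,d\theta,\qquad \omega(\theta)=2|\sin(\theta/2)|. \tag{1.2}$$

This is the FARIMA$(0,-s,0)$ process (Hosking (1981)). It has long memory for $s<0$, is white noise for $s=0$, and is differenced white noise for $s=1$. An equivalent description is

$$(j+1+s)\gamma(j+1)=(j-s)\gamma(j),\qquad j\ge0. \tag{1.3}$$

The asymptotic variance of smoothers under fractional errors is known; see Hall and Hart (1990), Beran and Feng (2002) and Robinson (2009). Minimum variance weights have also been studied. Adenstedt (1974) found the best linear unbiased estimator of the mean under (1.2). Dahlhaus (1995) obtained asymptotically efficient weighted least squares estimators of polynomial trends under long memory. Luati and Proietti (2011) showed that the Epanechnikov and Henderson weights are Gauss–Markov optimal for certain non-invertible moving averages. These optimality results do not involve the bias.

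Once the bias is included, the lowest order problem ($p=1$, $\nu=0$) is convex. For $s<0$ its continuum solution is known in analysis as the fractional Barenblatt profile (Caffarelli and Vázquez (2011), Biler, Imbert and Karch (2015)). Universality is a statement about all orders, where the problem is in general not convex. Since the variance is also non-local, the pointwise arguments available for independent errors do not apply.

The main contribution of this paper is the solution for all orders, exactly and for every sample size, under fractional noise with $-1/2<s\le1$. This range contains all stationary invertible cases. We treat the centre of the design, with symmetric weights, and an end point. The solution is again universal. We also prove a converse: among stationary errors with a spectral density, only fractional noise has, for every sample size, strictly positive weights that are optimal for all orders at the end point. To our knowledge neither result has appeared before.

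Section 2 gives the optimal weights and Section 3 the converse. Section 4 derives the asymptotically optimal weight functions. All proofs are in the Appendix.

## 2 Universal optimal weighting scheme for fractional noise

We estimate $m^{(\nu)}(0)/\nu!$ from $n$ observations, with $0\le\nu\le p<n$, and put $N=p+1$. Two settings are treated together.

* **(I) Interior.** The design is $D=\{-M,-M+1,\dots,M\}$ with $M=(n-1)/2$. The weights are symmetric and $p-\nu$ is odd. Put $q=2$.
* **(B) Boundary.** The design is $D=\{0,1,\dots,M\}$ with $M=n-1$. There is no further restriction. Put $q=1$.

Given weights $K\ge0$ on $D$, the fit minimizes

$$\sum_{x\in D}\Big\{Y_x-\sum_{j=0}^p c_jx^j\Big\}^2K(x). \tag{2.1}$$

The vector $K$ incorporates both the weight function and the bandwidth. Call $K$ *admissible* if (2.1) determines $c_\nu$ uniquely. The estimator is then $\sum k(x)Y_x$, where the *kernel* is $k=KP$ for a polynomial $P$ of degree at most $N-q$, and

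$$\sum_{x}x^jk(x)=\delta_{j\nu},\qquad 0\le j\le p. \tag{2.2}$$

In setting (I), $P$ and $k$ have the parity of $\nu$. Conversely, if $KP$ satisfies (2.2) and $\deg P\le p$, the normal equations show that $K$ is admissible with kernel $KP$.

Write $\Gamma k(x)=\sum_y\gamma(x-y)k(y)$ and $\langle f,g\rangle=\sum_xf(x)g(x)$. For $\lambda\geq0$ our criterion is

$$J_\lambda(k)=V(k)+\lambda\beta(k)^2,\qquad V(k)=\langle k,\Gamma k\rangle,\qquad \beta(k)=\sum_x x^{N}k(x). \tag{2.3}$$

With $\lambda=\{m^{(N)}(0)/N!\}^2$, this is the variance plus the square of the leading bias term. It is the exact mean squared error when $m$ is a polynomial of degree $N$. We call $K$ *optimal for* $(p,\nu)$ if, for some $\lambda\ge0$, it minimizes $J_\lambda$ over all admissible weights.

For a window $I=\{a,a+1,\dots,b\}$, Adenstedt's weights are

$$w_I(x)=\binom{x-a+s}{x-a}\binom{b-x+s}{b-x},\qquad x\in I, \tag{2.4}$$

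with $w_I=0$ outside $I$. They are positive on $I$. For $b\in D$ with $b\ge0$, let $I_b=\{x\in D:|x|\le b\}$. Let $\mathcal K_s$ be the family

$$K_{b,h}(x)=w_{I_b}(x)\{1-(x/h)^q\},\qquad
\begin{cases}b<h\le b+1+s&\text{if } b<M,\\ M<h\le\infty&\text{if } b=M.\end{cases} \tag{2.5}$$

Directly from (2.4),

$$w_{\{a,\dots,b+1\}}(x)\,(b+1-x)=w_{\{a,\dots,b\}}(x)\,(b+1+s-x). \tag{2.6}$$

By this identity and its mirror image, $K_{b+1,h}$ tends to a multiple of $K_{b,b+1+s}$ as $h\downarrow b+1$. Thus, up to normalization, $\mathcal K_s$ is one continuous path, and position along it acts as the bandwidth. The path does not depend on $p$ or $\nu$.

**Theorem 1.** *Let the errors be fractional noise with $-1/2<s\le1$. In each of the settings (I) and (B), the following hold for all $n$, $p$ and $\nu$.*

*(a) For every $\lambda\ge0$, $J_\lambda$ attains its minimum over all admissible weights at a member of $\mathcal K_s$. All minimizers have the same kernel.*

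*(b) Every member of $\mathcal K_s$ with at least $p+2$ positive entries is optimal for $(p,\nu)$.*

*(c) The member $K_{M,\infty}=w_D$ minimizes the variance. This part holds for all $s>-1/2$.*

The proof is in Appendix A.1. For $s=0$, the family consists of the weights $(1-x^2/h^2)_+$ in setting (I) and $(1-x/h)_+$ in setting (B). The classical optimality statements are therefore exact on equispaced designs. Part (c) follows quickly from Adenstedt's result and is included for use below.

The main difficulty in (a) is to exclude gaps in the support of an optimal kernel. We do so by bounding the number of sign changes of a sequence built from the kernel and its Lagrange multipliers (Lemma 3).

**Remark.** Symmetry is needed in (I) even for independent errors, because skewed weights can cancel the leading bias. For example, in the continuum the local linear fit with uniform weight on $[\xi-1,\xi+1]$ has a kernel with second moment $1/3-\xi^2$.

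## 3 Errors that admit a universal scheme

The universality in Theorem 1 characterizes fractional noise, and a small part of it already suffices.

**Theorem 2.** *Let the errors be stationary, with positive variance and a spectral density. The following are equivalent.*

*(a) The errors are fractional noise of some order $s>-1/2$.*

*(b) In setting (B), for every $n$, some strictly positive weight vector is optimal for all $(p,\nu)$. The value of $\lambda$ may depend on $n$, $p$ and $\nu$.*

*(c) In setting (I), for every $n$, some strictly positive weight vector minimizes the variance for all $(p,\nu)$.*

*Moreover, (a) follows if (b) is assumed only for $(p,\nu)=(0,0)$ and $(1,0)$, or if (c) is assumed only for $(p,\nu)=(1,0)$ and $(2,1)$.*

The proof is in Appendix A.2. Suppose in addition that the reciprocal of the spectral density is integrable, which for fractional noise means $s<1/2$. Theorems 1 and 2 then give a dichotomy at the boundary. Either one path of weights solves the problem for all $p$, $\nu$ and $\lambda$ at each sample size, or, for some $n$, the local constant and local linear fits share no strictly positive optimal weight vector. Autoregressive errors of order one with a non-zero coefficient violate (1.3), and so fall in the second case.

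## 4 Asymptotically optimal weight functions

For large bandwidths only the behaviour of the spectrum near zero matters. Let $K$ now be a weight function on the real line. Its equivalent kernel is $K^*_\nu=PK$, where $\deg P\le p$ and $\int u^jK_\nu^*(u)\,du=\delta_{j\nu}$ for $0\le j\le p$. With $\widehat g(\xi)=\int e^{-i\xi u}g(u)\,du$, put

$$V_s(g)=\frac1{2\pi}\int|\widehat g(\xi)|^2|\xi|^{2s}\,d\xi .$$

Suppose that the spectral density behaves like a multiple of $|\theta|^{2s}$ near zero, as it does for FARIMA models with $d=-s$. Under the usual regularity conditions, the weights $K(x/h)$ give a variance asymptotically proportional to $h^{-2\nu-1-2s}V_s(K^*_\nu)$; see Beran and Feng (2002) for $|s|<1/2$. The leading bias is proportional to $h^{N-\nu}\int u^NK_\nu^*$. After optimization over $h$, the weight function enters through

$$T_{\nu,s}(K)=\Big|\int u^{p+1}K^*_\nu(u)\,du\Big|^{2\nu+1+2s}\,V_s(K^*_\nu)^{p+1-\nu}. \tag{4.1}$$

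For $s=0$ this is the criterion of Fan *et al.* (1997).

**Theorem 3.** *Let $-1/2<s\le1$ and $0\le\nu\le p$. Consider the non-negative integrable functions $K$ with compact support, $\int K>0$ and $V_s(K)<\infty$.*

*(a) If $p-\nu$ is odd, then $(1-u^2)_+^{1+s}$ minimizes $T_{\nu,s}$ among the symmetric ones.*

*(b) The function $u^s(1-u)^{1+s}\,\mathrm I_{\{0<u<1\}}$ minimizes $T_{\nu,s}$ among those supported in $[0,\infty)$.*

The proof is in Appendix A.3. Table 1 lists some cases. The biweight function, usually recommended as nearly optimal, is the universal optimum for differenced white noise.

**Table 1.** *Universal optimal weight functions, up to scaling*

| Errors | $s$ | Interior, on $(-1,1)$ | Boundary, on $(0,1)$ |
|---|---|---|---|
| Long memory, $0<d<1/2$ | $-d$ | $(1-u^2)^{1-d}$ | $u^{-d}(1-u)^{1-d}$ |
| Short memory | $0$ | $1-u^2$ | $1-u$ |
| Differenced white noise | $1$ | $(1-u^2)^2$ | $u(1-u)^2$ |

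At the boundary the choice can matter a great deal. The equivalent kernel of the triangular weight jumps at $0$, so its value of (4.1) tends to infinity as $s\uparrow1/2$. The minimum of (4.1) stays bounded, as comparison with any fixed smooth weight shows. The efficiency of the triangular weight therefore tends to zero.

We have not determined the optimal weights for $s>1$, or at points between the boundary and the interior.

## Appendix — Proofs

Since the errors have a non-zero spectral density, $\gamma(j)\to0$ and $\Gamma$ is positive definite on finitely supported vectors. Vectors on $D$ are extended by zero to the lattice $D+\mathbb Z$. Zero entries are ignored in counting sign changes. We write $\mathcal P_j$ for the polynomials of degree at most $j$.

### A.1 Proof of Theorem 1

#### A.1.1 Two algebraic lemmas

We use the following result of Adenstedt (1974). Under (1.2), for any $s>-1/2$, the best linear unbiased estimator of a constant mean from the window $I$ has weights proportional to $w_I$. Equivalently, $\Gamma w_I$ is constant on $I$.

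**Lemma 1.** *Let $s>-1/2$, let $I=\{a,\dots,b\}$, and let $Q$ be a polynomial of degree $j<|I|$.*

*(i) On $I$, $\Gamma(w_IQ)$ agrees with a polynomial $R_Q$ of degree $j$ whose leading coefficient has the same sign as that of $Q$.*

*(ii) There is $c>0$, not depending on $Q$, such that*
$$R_Q(b+1)-\Gamma(w_IQ)(b+1)=c\,Q(b+1+s).$$

**Proof.** (i) We use induction on $j$, for all $s$ and $I$ at once. The case $j=0$ is Adenstedt's result. The induction step is the Rodrigues formula for Hahn polynomials.

Let $w'$ and $\Gamma'$ correspond to the order $s+1$ and the window $I'=\{a,\dots,b-1\}$. By (2.4),

$$(s+1)^2w'(x)=w_I(x)(x-a+s+1)(b-x),$$
$$(s+1)^2w'(x-1)=w_I(x)(x-a)(b-x+s+1).$$

For $g(x)=w'(x)x^{j-1}$ it follows that $g(x)-g(x-1)=w_I(x)Q_j(x)$, where $Q_j$ has degree $j$ and leading coefficient $-(2s+j+1)/(s+1)^2$.

Multiplication of a Fourier transform by $\omega^2$ corresponds to minus the second difference. Hence the forward difference of $\Gamma(w_IQ_j)$ is $-\Gamma'g$, which lies in $\mathcal P_{j-1}$ on $I'$ by induction. So $\Gamma(w_IQ_j)\in\mathcal P_j$ on $I$. Together with the lower degrees, this gives $R_Q\in\mathcal P_j$ for all $Q\in\mathcal P_j$.

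The map $Q\mapsto R_Q$ multiplies the coefficient of $x^j$ by a constant $\kappa$. If $Q$ is the orthogonal polynomial of degree $j$ for $w_I$, then $0<\langle w_IQ,\Gamma(w_IQ)\rangle=\kappa\sum w_IQ^2$. Thus $\kappa>0$.

(ii) Denote the left side by $\Phi(Q)$, and let $I^+=I\cup\{b+1\}$. If $Q=(b+1+s-x)Q_1$, then $w_IQ=w_{I^+}(b+1-x)Q_1$ by (2.6). By (i), $\Gamma(w_IQ)$ is then a polynomial of degree $j$ on all of $I^+$, so $\Phi(Q)=0$. By linearity, $\Phi(Q)=cQ(b+1+s)$ with $c=\Phi(1)$.

Let $\Sigma$ and $\Sigma^+$ be the sums of $w_I$ and $w_{I^+}$. Let $v$ and $v^+$ be the variances of the best linear unbiased estimators of the mean on the two windows. Then $\Gamma w_I=v\Sigma$ on $I$, and $\Gamma w_{I^+}=v^+\Sigma^+$ on $I^+$. Computing $\langle w_{I^+},\Gamma w_I\rangle$ in both ways gives

$$c\,w_{I^+}(b+1)=(v-v^+)\Sigma\Sigma^+.$$

The best estimator on $I^+$ is unique and gives positive weight to $b+1$. Hence $v^+<v$ and $c>0$. $\square$

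Part (c) of the theorem follows. The kernel $k$ of $w_D$ has $\Gamma k\in\mathcal P_p$ on $D$. It is therefore the unique minimizer of $V$ among all vectors on $D$ satisfying (2.2). This also proves (a) for $\lambda=0$.

Let $\mathcal A$ be the set of vectors on $D$ that satisfy (2.2), have at most $N-q$ sign changes and, in setting (I), have the parity of $\nu$. This set is closed and contains the kernel of every admissible $K$. The use of sign changes follows Gasser *et al.* (1985) and Sidorenko and Riedel (1993), and the next lemma is a discrete form of a familiar fact about kernels.

**Lemma 2.** *Suppose that $k\in\mathcal A$ is not supported on $\{0\}$, and let $\sigma$ be the sign of its rightmost non-zero entry. Then $k$ has exactly $N-q$ sign changes, and $\sigma\beta(k)>0$.*

**Proof.** Let $k$ have $r$ sign changes. Take a monic polynomial $G=\sum G_jx^j$ of degree $r$ with one zero in each open interval between consecutive support points of opposite sign. In setting (I), choose the zeros symmetrically. Then $\sigma Gk>0$ on the support of $k$.

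The polynomial $G$ is a product of factors $x^q-t$ with $t>0$, with an extra factor $x$ in setting (I) when $\nu$ is odd. Its coefficients therefore satisfy $G_\nu G_{\nu-q}\le0$, where $G_j=0$ for $j<0$. Also, either $r=N-q$ or $r+q\le p$. By (2.2),

$$0<\sigma\langle G,k\rangle=\sigma G_\nu,\qquad 0<\sigma\langle x^qG,k\rangle=\sigma G_{\nu-q}+\sigma\beta(k)\,\mathrm I_{\{r=N-q\}}.$$

The first inequality gives $\sigma G_{\nu-q}\le0$. The second then gives both claims. $\square$

#### A.1.2 A bound on sign changes

**Lemma 3.** *Let $-1/2<s\le1$. Let $k$ be supported on a finite set $S\subset\mathbb Z$, and suppose that $\Gamma k=R$ on $S$, where $R\in\mathcal P_N$. Then $z=k+R-\Gamma k$ has at most $N$ sign changes on $\mathbb Z$.*

Note that $z=k$ on $S$ and $z=R-\Gamma k$ off $S$. By translation the lemma also holds on $\mathbb Z+1/2$. The proof uses the extension of Caffarelli and Silvestre (2007), in the lattice form considered by Ciaurri *et al.* (2018). The idea of bounding sign changes through the nodal domains of this extension is borrowed from Frank and Lenzmann (2013), who applied it to eigenfunctions.

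**Proof.** Suppose that $z$ alternates strictly in sign at $x_0<\dots<x_{N+1}$. For fixed $S$, the numbers $z(x_j)$ depend continuously on $s$ and on the values of $R$ on $S\cup\{x_0,\dots,x_{N+1}\}$. We may therefore assume $s\notin\{0,1\}$. Then $\gamma$ has no zeros, by (1.3).

*Step 1: replacing the polynomial by $N+1$ distant sources.* By (1.3), for $l\ge1$ and $0\le j\le N$ we have $\gamma(l+j)=\phi(l)A_j(l)$, where

$$\phi(l)=\frac{\gamma(l)}{\prod_{i=0}^{N-1}(l+i+1+s)},\qquad A_j(l)=\prod_{i=0}^{j-1}(l+i-s)\prod_{i=j}^{N-1}(l+i+1+s).$$

Since $A_j(s-i)=0$ for $0\le i<j$ and $A_j(s-j)\ne0$, the $A_j$ form a basis of $\mathcal P_N$. Hence, for each large integer $y$, there is a vector $g$ supported on $F=\{y,\dots,y+N\}$ such that

$$\Gamma g(x)=R(x)\,\phi(y-x)/\phi(y),\qquad x<y.$$

As $\phi(l+1)/\phi(l)\to1$, we have $\Gamma g\to R$ pointwise as $y\to\infty$.

Let $\tilde k$ be supported on $S$ and solve $\Gamma\tilde k=\Gamma g$ on $S$. Put $f=\tilde k-g$. Then

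$$f(x)\,\Gamma f(x)=0\qquad\text{for all }x\notin F. \tag{A.1}$$

Fix $y$ so large that $F$ lies to the right of $S$ and of $x_{N+1}$, and that $f-\Gamma f$ alternates strictly at $x_0,\dots,x_{N+1}$. This is possible because $f-\Gamma f\to z$ pointwise.

*Step 2: extension to a half-plane.* Let $\alpha=|s|\in(0,1)$. Put $(u,v)=(f,\Gamma f)$ if $s>0$, and $(u,v)=(\Gamma f,f)$ if $s<0$. In both cases $u(x)=\int_{-\pi}^\pi e^{ix\theta}\tilde u(\theta)\,d\theta$ with $\tilde u$ integrable, and $v$ has the same representation with $\omega^{2\alpha}\tilde u$ in place of $\tilde u$.

Let $\psi(r)$ be the multiple of $r^\alpha\mathsf K_\alpha(r)$ with $\psi(0)=1$, where $\mathsf K_\alpha$ is the modified Bessel function. It decreases to $0$ and satisfies $(r^{1-2\alpha}\psi')'=r^{1-2\alpha}\psi$. The function $-r^{1-2\alpha}\psi'(r)$ is a positive multiple of $r^{1-\alpha}\mathsf K_{1-\alpha}(r)$, so it is bounded and has a limit $c_\alpha>0$ at $0$. Define

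$$W(x,t)=\int_{-\pi}^{\pi}e^{ix\theta}\,\psi\{t\omega(\theta)\}\,\tilde u(\theta)\,d\theta,\qquad x\in\mathbb Z,\ t\ge0.$$

This function is real, and $W(x,0)=u(x)$. Differentiation under the integral and dominated convergence give

$$\partial_t\{t^{1-2\alpha}\partial_tW(x,t)\}=t^{1-2\alpha}\{2W(x,t)-W(x-1,t)-W(x+1,t)\},\qquad t>0, \tag{A.2}$$

$$\lim_{t\downarrow0}t^{1-2\alpha}\partial_tW(x,t)=-c_\alpha v(x). \tag{A.3}$$

By dominated convergence and the Riemann–Lebesgue lemma, $W\to0$ as $|x|+t\to\infty$. Interpolating linearly in $x$, we regard $W$ as a continuous function on the closed half-plane $t\ge0$.

*Step 3: every component of $\{W>0\}$ or of $\{W<0\}$ meets $F\times\{0\}$.* It suffices to treat a component $U$ of $\{W>0\}$. The maximum of $W$ over $U$ is attained on a non-empty compact subset of $U$. Choose a maximizer $(x,t)$ with $x$ as large as possible. Then $x$ is an integer, by linearity of the interpolation.

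A neighbour $(x\pm1,t)$ at which $W$ is positive belongs to $U$. Hence $W(x-1,t)\le W(x,t)$ and $W(x+1,t)<W(x,t)$. By (A.2), the function $\tau\mapsto\tau^{1-2\alpha}\partial_\tau W(x,\tau)$ is strictly increasing immediately to the right of $t$. Its limit as $\tau\downarrow t$ must be negative, since otherwise $W(x,\cdot)$ would increase beyond its maximum.

For $t>0$ that limit is zero. So $t=0$, and $v(x)>0$ by (A.3). Since also $u(x)>0$, (A.1) gives $x\in F$.

*Step 4: counting.* The sequence $u-v=\pm(f-\Gamma f)$ alternates strictly at the $x_j$, and exactly one of $u(x_j)$, $v(x_j)$ is non-zero. By continuity or by (A.3), $W(x_j,t)$ has the sign of $(u-v)(x_j)$ for small $t>0$.

By Step 3, there is a path from $(x_j,0)$ to a point $(y_j,0)$ with $y_j\in F$ along which $W$ has this strict sign, except that $W$ may vanish at the starting point. Consecutive paths carry opposite signs and start at different points, so they are disjoint.

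Two paths in a half-plane must meet if their end points lie on its edge and interlace. Thus $x_j<x_{j+1}<y_j<y_{j+1}$ is impossible, and $y_0>y_1>\dots>y_{N+1}$. But $F$ has only $N+1$ points. $\square$

#### A.1.3 Form of the minimizers

Let $\lambda>0$. Since $J_\lambda$ is continuous and coercive, it has a minimizer over $\mathcal A$. We show that every minimizer $k$ is the kernel of a member of $\mathcal K_s$. The minimum over admissible weights is then attained and equals the minimum over $\mathcal A$.

Let $S$ be the support of $k$, and put $b=\max S$. Call $k$ *short* if $|I_b|\le N$. In that case $k/K_{b,h}$ can be interpolated on $I_b$ by an element of $\mathcal P_p$, so $k$ is the kernel of $K_{b,h}$ for any $h$ in (2.5). Assume from now on that $|I_b|>N$, and let $\sigma$ be the sign of $k(b)$.

*First order conditions.* In setting (I), all vectors and polynomials in this paragraph and the next have the parity of $\nu$. Condition (2.2) then amounts to prescribing $\langle Q,k\rangle$ for $Q\in\mathcal P_{N-q}$. Small perturbations supported on $S$ and orthogonal to $\mathcal P_{N-q}$ keep $k$ in $\mathcal A$. Hence

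$$\Gamma k=R\ \text{ on }S,\qquad R(x)=Q_0(x)-\lambda\beta(k)x^N,\qquad Q_0\in\mathcal P_{N-q}. \tag{A.4}$$

By Lemma 2, the leading coefficient of $R$ has sign $-\sigma$. Put $z=k+R-\Gamma k$.

Suppose that $x\in D\setminus S$ and $z(x)\ne0$. Let $X=\{x,-x\}$ in setting (I) and $X=\{x\}$ in setting (B). By Lemma 2, $|S|>N-q$, so no non-zero element of $\mathcal P_{N-q}$ vanishes on $S$. There is therefore a vector $g$, supported on $S\cup X$ and orthogonal to $\mathcal P_{N-q}$, that equals $z$ on $X$. By (A.4),

$$\frac{d}{dt}J_\lambda(k+tg)\Big|_{t=0}=2\langle\Gamma k-R,g\rangle=-2\sum_{y\in X}z(y)^2<0.$$

So $k+tg\notin\mathcal A$ for small $t>0$. The signs of this vector are those of $z$ on $S\cup X$. We conclude that

$$z\text{ has more than }N-q\text{ sign changes on }S\cup X. \tag{A.5}$$

*Absence of gaps.* Suppose that such an $x$ lies in $I_b$. We have $\sigma z(b)>0$. Far to the right $z$ has the sign $-\sigma$ of $R$, because $\Gamma k$ is bounded. This gives a further sign change to the right of $b$ and, in setting (I), another to the left of $-b$. With (A.5), $z$ has at least $N+1$ sign changes, contradicting Lemma 3. Therefore $\Gamma k=R$ on all of $I_b$.

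*The weights.* By Lemma 1(i) and the invertibility of $\Gamma$ on $I_b$, we have $k=w_{I_b}Q$ with $R_Q=R$. The polynomial $Q$ has degree $N$ and leading coefficient of sign $-\sigma$. In setting (I) it has the parity of $\nu$.

At each of the $N-q$ sign changes of $k$, choose a zero of $Q$ between the two support points concerned, symmetrically in setting (I). Let $G$ be the monic polynomial with these zeros. The quotient $Q/G$ has degree $q$, and is even if $q=2$. Thus

$$Q(x)=c\,\sigma\,G(x)(\tau-x^q)$$

for some $c>0$ and real $\tau$. Since $\sigma Q(b)>0$ and $G>0$ on $[b,\infty)$, we have $\tau=h^q$ with $h>b$. So $k$ is $w_{I_b}\{1-(x/h)^q\}$ times a polynomial of degree $N-q$, and is the kernel of these weights.

It remains to bound $h$ when $b<M$. By (A.5) with $x=b+1$, the entry $z(b+1)$ cannot have sign $\sigma$. Lemma 1(ii) then gives $\sigma Q(b+1+s)\le0$, that is, $h\le b+1+s$. Hence the weights belong to $\mathcal K_s$.

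#### A.1.4 Uniqueness and part (b)

Fix $b$ with $|I_b|>N$. For any $h\in(b,\infty]$, let $k$ be the kernel of $w_{I_b}\{1-(x/h)^q\}$. Then $k=w_{I_b}Q$ with $Q=P\{1-(x/h)^q\}$, and $k$ has at least two non-zero entries. By Lemma 2, $P$ has degree $N-q$, and its zeros are real and less than $b$.

Define $\Lambda(b,h)$ by writing the coefficient of $x^N$ in $R_Q$ as $-\Lambda(b,h)\beta(k)$. By Lemmas 1 and 2, $\Lambda(b,h)>0$ for finite $h$, and $\Lambda(b,\infty)=0$. The Lagrange condition $\Gamma k+\Lambda\beta(k)x^N\in\mathcal P_p$ holds on $I_b$. By strict convexity,

$$k\text{ is the unique minimizer of }J_{\Lambda(b,h)}\text{ among vectors on }I_b\text{ satisfying (2.2)}. \tag{A.6}$$

The kernel determines $h$, which is the only zero of $Q$ exceeding $b$, or $\infty$ if there is none. By (A.6), the continuous function $h\mapsto\Lambda(b,h)$ is therefore injective. Being non-negative and zero at $\infty$, it is strictly decreasing. By (2.6), $\Lambda(b+1,h)\to\Lambda(b,b+1+s)$ as $h\downarrow b+1$. So $\Lambda$ is strictly decreasing along the part of the path $\mathcal K_s$ on which $|I_b|>N$.

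Take a member $K_{b,h}$ of this part and put $\lambda=\Lambda(b,h)$. The case $\lambda=0$ has been settled, so let $\lambda>0$. By (A.6), no minimizer of $J_\lambda$ over $\mathcal A$ is short. By A.1.3 and (A.4), every minimizer is the kernel of a member $K_{b',h'}$ with $|I_{b'}|>N$ and $\Lambda(b',h')=\lambda$. Hence $(b',h')=(b,h)$. This proves (b), and also uniqueness whenever some minimizer is not short.

Finally, the windows $I_b$ are nested, and (2.2) has at most one solution on a given set of at most $N$ points. So there is at most one short kernel. This completes the proof of (a). $\square$

### A.2 Proof of Theorem 2

Theorem 1(c) shows that (a) implies (b) and (c), with $\lambda=0$. We prove the converse implications.

*First order conditions.* Let $K>0$ minimize $J_\lambda$, with kernel $k=KP$. Let $r$ be the residual of $\Gamma k+\lambda\beta(k)x^N$ after its $K$-weighted least squares fit by $\mathcal P_p$. A variation $\dot K$ of the weights changes the kernel by $\dot k=\dot KP+K\dot P$, which is orthogonal to $\mathcal P_p$ by (2.2). Hence

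$$0=\langle\Gamma k+\lambda\beta(k) x^N,\dot k\rangle=\langle r,\dot k\rangle=\langle rP,\dot K\rangle .$$

In setting (B), $\dot K$ is arbitrary. In setting (I) it is an arbitrary even vector, and $rP$ is even. In both cases $rP=0$. Thus $Kr$ is supported on at most $p$ points and is orthogonal to $\mathcal P_p$, so $r=0$. That is,

$$\Gamma k+\lambda\beta(k)x^N\in\mathcal P_p\quad\text{on }D. \tag{A.7}$$

Let $n\ge4$, and apply (A.7) to the two pairs $(p,\nu)$ named in the theorem, with $\lambda=0$ in case (c). For the first pair $P$ is constant. For the second, (2.2) forces $P$ to have degree exactly one. In either setting we obtain

$$\Gamma K\in\mathcal P_1,\qquad\Gamma(xK)\in\mathcal P_2\qquad\text{on }D.$$

Now measure $x$ from the centre of $D$, and let $A(x)=\{K(x)+K(-x)\}/2>0$. Since $\Gamma$ commutes with reflection, taking even and odd parts gives constants $a$ and $c$ such that

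$$\Gamma A=a,\qquad \Gamma(xA)=cx\qquad\text{on }D. \tag{A.8}$$

*A recursion for $\gamma$.* Let $\eta(j)=j\gamma(j)$. By (A.8), $\sum_y\eta(x-y)A(y)=(a-c)x$ on $D$. For real $s$ put

$$\rho(j)=(j+1+s)\gamma(j+1)-(j-s)\gamma(j)=\eta(j+1)-\eta(j)+s\{\gamma(j+1)+\gamma(j)\}.$$

Then $\rho(-1-j)=\rho(j)$. Labelling the design points $1,\dots,n$, we get

$$\sum_{l=1}^n\rho(i-l)A_l=a-c+2sa,\qquad i=1,\dots,n-1. \tag{A.9}$$

Since $\rho(0)-\rho(1)=2\{\gamma(1)-\gamma(2)\}+s\{\gamma(0)-\gamma(2)\}$ and $\gamma(0)>\gamma(2)$, we can choose $s$, independently of $n$, so that $\rho(0)=\rho(1)$.

Suppose that $\rho(j)=\rho(0)$ for $0\le j\le n-3$, as is true for $n=4$. Subtracting (A.9) for $i=n-2$ from (A.9) for $i=n-1$ leaves $\{\rho(n-2)-\rho(0)\}A_1=0$. By induction on $n$, $\rho$ is constant. The constant is zero, because

$$\frac1L\sum_{j=0}^{L-1}\rho(j)=\gamma(L)+\frac sL\sum_{j=0}^{L-1}\{\gamma(j+1)+\gamma(j)\}\to0.$$

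This is (1.3). Its case $j=0$, together with $|\gamma(1)|<\gamma(0)$, gives $|s|<|1+s|$, that is, $s>-1/2$. $\square$

### A.3 Proof of Theorem 3

Parts (a) and (b) correspond to settings (I) and (B). Let $K_s$ denote the weight function claimed to be optimal. Its Fourier transform is $O(|\xi|^{-1-s})$, so $V_s(K_s)<\infty$.

For every weight function considered,

$$\int u^NK_\nu^*(u)\,du\ne0. \tag{A.10}$$

Indeed, this moment is minus the coefficient of $u^\nu$ in the monic orthogonal polynomial of degree $N$ for $K$. The zeros of that polynomial are real and simple. They are symmetric in setting (I), where $N-\nu$ is even, and positive in setting (B). So the coefficient is non-zero.

*Reduction to smooth weights.* For an integrable function, $V_s$ is finite if and only if the function lies in the Sobolev space $H^s$. Moreover $V_s$ is continuous on $L^1\cap H^s$. Convolve $K$ with a smooth non-negative approximate identity of compact support, symmetric in setting (I) and supported in $(0,\infty)$ in setting (B). The resulting weights converge to $K$ in $L^1\cap H^s$. So do their equivalent kernels to $K^*_\nu$, because the moments converge and multiplication by a smooth compactly supported function is continuous on $H^s$. It therefore suffices to prove $T_{\nu,s}(K)\ge T_{\nu,s}(K_s)$ when $K$ is smooth on $\mathbb R$.

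*Discretization.* For a large integer $L$, take $M=L^2$ and errors (1.2). Let $k_L$ be the kernel of the weights $K(x/L)$. Put

$$a_1=\nu+s+\tfrac12,\qquad a_2=N-\nu,\qquad T(k)=\{\beta(k)^2\}^{a_1}V(k)^{a_2}.$$

For any vector $k$ and any $\ell>0$, with $\widehat k(\theta)=\sum k(x)e^{-ix\theta}$,

$$\ell^{2a_1}V(k)=\frac1{2\pi}\int_{|\xi|\le\pi \ell}|\ell^\nu\widehat k(\xi/\ell)|^2\{\ell\,\omega(\xi/\ell)\}^{2s}\,d\xi. \tag{A.11}$$

We have $k_L(x)=L^{-\nu-1}(P_LK)(x/L)$, where $P_L\to P$ and $K_\nu^*=PK$. Hence $L^{-a_2}\beta(k_L)\to\int u^NK_\nu^*$ and $L^\nu\widehat k_L(\xi/L)\to\widehat{K_\nu^*}(\xi)$. Two summations by parts give $|L^\nu\widehat k_L(\xi/L)|\le C(1+|\xi|)^{-2}$ for $|\xi|\le\pi L$. By dominated convergence in (A.11),

$$L^{2a_1}V(k_L)\to V_s(K^*_\nu),\qquad T(k_L)\to T_{\nu,s}(K).$$

*Comparison with the exact optimum.* The weighted arithmetic–geometric mean inequality gives

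$$\Big\{\frac{\lambda\beta(k)^2}{a_1}\Big\}^{a_1}\Big\{\frac{V(k)}{a_2}\Big\}^{a_2}\le\Big\{\frac{J_\lambda(k)}{a_1+a_2}\Big\}^{a_1+a_2},$$

with equality when $\lambda\beta(k)^2/a_1=V(k)/a_2$. By (A.10) we can choose $\lambda>0$ so that equality holds for $k_L$. Let $k_L'$ be the kernel of a minimizer $K_{b,h}\in\mathcal K_s$ of $J_\lambda$, as given by Theorem 1. From $J_\lambda(k_L')\le J_\lambda(k_L)$ we obtain

$$T(k'_L)\le T(k_L),\qquad V(k_L')=O(L^{-2a_1}),\qquad \beta(k_L')=O(L^{a_2}). \tag{A.12}$$

On a fixed window, $V$ is bounded away from zero under (2.2). The second relation in (A.12) therefore forces $b\to\infty$.

Pass to a subsequence along which $(b/h)^q\to\kappa\in[0,1]$. After normalization, $w_{I_b}$ is a beta-binomial distribution. So the normalized weights $K_{b,h}$, placed at the points $x/b$, converge weakly to a density $H$ proportional to

$$(1-u^2)^s(1-\kappa u^2)\ \text{ on }(-1,1),\qquad\text{or}\qquad u^s(1-u)^s(1-\kappa u)\ \text{ on }(0,1),$$

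according to the setting. The moment matrices converge as well. Hence the signed measures with masses $b^\nu k_L'(x)$ at $x/b$ converge weakly to $H_\nu^*(u)\,du$.

In particular $b^{-a_2}\beta(k_L')\to\int u^NH_\nu^*$, which is non-zero by (A.10). The third relation in (A.12) now gives $b=O(L)$. Thus $b<M$ eventually, so that $h\le b+1+s$ and $\kappa=1$. Consequently $H$ is proportional to $K_s$.

Finally, Fatou's lemma in (A.11), with $\ell=b$, gives $\liminf b^{2a_1}V(k_L')\ge V_s(H^*_\nu)$. Therefore

$$T_{\nu,s}(K_s)\le\liminf T(k_L')\le\lim T(k_L)=T_{\nu,s}(K).\qquad\square$$
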